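# Sharp complexity trade-offs for predetermined upper-level steps in bilevel variational inequalities with unknown constants

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm of Wang, Lei, Long and Jiang for bilevel variational inequalities treats the upper-level mapping $F$ with predetermined vanishing steps. It therefore needs neither the Lipschitz constant $L$ nor the strong monotonicity coefficient $\beta$ of $F$. This paper studies what that costs in iterations. We find a measure on the pairs $(L/\beta,L)$ such that a method with predetermined coefficients, whatever its memory or inertia, halves the error at step $n$ only on a set of measure at most $\log n+11$. This holds already when the lower level is trivial. In that case we also characterize the exponents with which the iteration count can grow as $L\to\infty$ and $L\to0$, as functions of the fixed condition number $L/\beta$. Positive step sizes alone attain all possible exponents. The steps $\gamma(n+1)^{-q}$, $0<q\le1$, cannot be improved in exponent at one condition number without a loss elsewhere. Not knowing the condition number multiplies the optimal exponent by exactly $1+\log2$ in the worst case. With a sign safeguard, the upper bounds extend to pseudomonotone multivalued lower levels when $F$ vanishes at the solution.

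**Keywords** Bilevel variational inequality · Unknown Lipschitz constant · Predetermined step sizes · Complexity lower bound

**Mathematics Subject Classification (2010)** 47H05 · 47J20 · 47J25 · 90C60

## 1 Introduction

Let $H$ be a real Hilbert space of dimension at least two, and let $C\subset H$ be nonempty, closed and convex. Let $A:H\to2^H$ be pseudomonotone with nonempty closed convex values, and let $F:H\to H$ be $\beta$-strongly monotone and $L$-Lipschitz continuous. The bilevel multivalued variational inequality problem (shortly, BMVIP) asks for $p\in VI(C,A)$ with

$$\langle F(p),y-p\rangle\ge0,\quad\forall y\in VI(C,A),\tag{1.1}$$

where

$$VI(C,A)=\{y\in C:\ \exists u\in A(y)\text{ with }\langle u,z-y\rangle\ge0,\ \forall z\in C\}.\tag{1.2}$$

We call $\kappa=L/\beta$ the condition number. We call the lower level *trivial* if $C=H$ and $A\equiv\{0\}$; then $p$ is the zero of $F$.

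Following Yamada [2], many methods alternate a lower-level step with a forward step $I-\gamma\gamma_nF$. They often require $\gamma<2\beta/L^2$, see [3]. Hieu and Moudafi [4] and Yang [5] dispensed with the knowledge of $\beta$ and $L$. Wang, Lei, Long and Jiang [1] did so for an inertial algorithm for the BMVIP. They allow every $\gamma>0$, provided that $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Their lower-level steps are adaptive, but the steps applied to $F$ are fixed in advance.

For particular schedules, a mismatch between the steps and the constants is known to be expensive. Nemirovski et al. [6] showed that steps of order $1/n$ can be very slow when $\beta$ is overestimated. Bach and Moulines [7] and Yang et al. [8] analysed steps of order $n^{-q}$, where $q$ trades an initial unstable phase against the later rate. These results do not say what other schedules, or inertia, can achieve.

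Lower bounds for general predetermined methods come from polynomials. Arjevani and Shamir [9] used this approach for oblivious optimization algorithms. For a real spectrum, Chebyshev steps are optimal [10]. For a prescribed complex spectrum, the asymptotic rate on linear problems is given by potential theory [11, 12]. Nonmonotone steps also accelerate some nonlinear problems [13], and steps with a power-law distribution were recently applied to min-max problems [14].

Since [1] withholds *two* constants, a further question arises. A single schedule has to serve all condition numbers at once. Which combinations of speeds are possible?

We answer this question at the level of exponents. Put

$$\theta(\kappa)=\arccos\frac1\kappa,\qquad \rho(\kappa)=\frac{\pi}{2\pi-2\theta(\kappa)}\in[\tfrac12,1).\tag{1.3}$$

Let $\nu$ be the probability measure on $[1,\infty)$ with $\nu([1,\kappa])=\rho(\kappa)$. It has an atom of mass $\frac12$ at $\kappa=1$. Take a trivial lower level. For each fixed $\kappa$, ask that the error be halved from iteration $L^{a(\kappa)+o(1)}$ on when $L$ is large, and from iteration $L^{-b(\kappa)-o(1)}$ on when $L$ is small. For nondecreasing $a$ and $b$, we prove that a predetermined method with this property exists if and only if

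$$\int\Big(\frac1{a(\kappa)}+\frac1{b(\kappa)}\Big)\,d\nu(\kappa)\le1.\tag{1.4}$$

Thus different condition numbers share one budget. We also find the exact conditions for the schedules allowed in [1], and for the nonincreasing ones among them. The necessity of (1.4) follows from a nonasymptotic bound, which also covers the best of several predetermined methods. Methods that compute their steps from values of $F$, such as [15], lie outside this model.

Section 2 fixes the model and gives three elementary lemmas. Section 3 contains the lower bound, the matching schedules and their consequences. Section 4 works out examples, and Section 5 concludes.

## 2 Preliminaries

Logarithms are natural, $\log^+=\max\{\log,0\}$ and $1/\infty=0$. For $\kappa\ge1$ and $L>0$, let $\mathcal F(\kappa,L)$ be the set of $(L/\kappa)$-strongly monotone, $L$-Lipschitz mappings on $H$.

We first recall the algorithm of [1], started at $x_0=x_1$.

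**Algorithm 2.1** [1, Algorithm 3.1] For $n\ge1$, compute

$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\quad \alpha_n\|x_n-x_{n-1}\|\le e_n,\\
u_n\in A(w_n),\quad y_n=P_C(w_n-\tau\lambda_nu_n),\quad v_n=P_{A(y_n)}(u_n),\\
d_n=w_n-y_n-\tau\lambda_n(u_n-v_n),\\
T_n=\{x:\langle w_n-\tau\lambda_nu_n-y_n,x-y_n\rangle\le0\},\\
z_n=P_{T_n}(w_n-\lambda_n\eta_nv_n),\\
x_{n+1}=z_n-t_nF(z_n).
\end{cases}$$

Here $\alpha_n\ge0$, the sequences $e_n$, $q_n'\ge1$ and $t_n=\gamma\gamma_n$ are fixed in advance, and $0<\delta<2\tau$. The number $\eta_n$ equals $\delta q_n'\langle w_n-y_n,d_n\rangle/\|d_n\|^2$, or a positive constant if $d_n=0$. The adaptive steps $\lambda_n$ are positive and bounded by a fixed constant. Their formula is not needed below.

**Definition 2.1** (a) A *predetermined method* is given by real numbers $c_{kj},c'_{nj}$. From a starting point $x$, it forms queries and outputs

$$Y_k=x-\sum_{j<k}c_{kj}F(Y_j),\qquad X_n=x-\sum_{j\le n}c'_{nj}F(Y_j),\qquad k,n\ge1.$$

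(b) A *schedule* is a sequence of positive numbers $t_n$, identified with the method $X_0=x$, $X_n=X_{n-1}-t_nF(X_{n-1})$. It is *admissible* if $t_n\to0$ and $\sum t_n=\infty$. These are exactly the sequences $\gamma\gamma_n$ allowed in [1].

(c) A collection of $m$ methods *$\varepsilon$-solves* $(\kappa,L)$ *at step* $n$ if, for every $F\in\mathcal F(\kappa,L)$ and every $x$, at least one of the $m$ outputs satisfies $\|X_n-p\|\le\varepsilon\|x-p\|$. Here $p$ is the zero of $F$.

Part (a) includes heavy ball, extragradient, averaged and restarted methods with preset parameters of either sign.

**Definition 2.2** Let $a,b:[1,\infty)\to(0,\infty]$ be nondecreasing. A method has the *profile* $(a,b)$ if, for every $\kappa$ and $\zeta>0$, there is $D$ such that the method $\frac12$-solves $(\kappa,L)$ at step $n$ whenever

$$L\ge1,\ n\ge DL^{a(\kappa)+\zeta}\qquad\text{or}\qquad L\le1,\ n\ge DL^{-b(\kappa)-\zeta}.$$

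An infinite exponent imposes no requirement.

Monotonicity of $a$ and $b$ is no restriction, since $\mathcal F(\kappa,L)$ grows with $\kappa$.

**Definition 2.3** The *volume* of a Borel set $R\subset[1,\infty)\times(0,\infty)$ is

$$\operatorname{vol}(R)=\iint_R d\nu(\kappa)\,\frac{dL}L.$$

A nonempty set $R$ is *regular* if $R=\{(\kappa,L):\log L\in I(\kappa)\}$, where the $I(\kappa)$ are compact intervals, possibly empty, and $I(\kappa)\subset I(\kappa')$ for $\kappa'\le\kappa$.

For $u\ge0$, write

$$\phi_\kappa(u)=\log|1-ue^{i\theta(\kappa)}|=\tfrac12\log(1-2u/\kappa+u^2).$$

**Lemma 2.1** *(i) If $F\in\mathcal F(\kappa,L)$ and $t>0$, then $I-tF$ is Lipschitz with constant $\exp\phi_\kappa(tL)$.*

*(ii) The function $\phi_\kappa$ decreases on $[0,1/\kappa]$, increases afterwards, and is negative exactly on $(0,2/\kappa)$. Moreover, $\phi_\kappa(u)\le\log(1+u)$ for all $u$, and $\phi_\kappa(u)\le-u/(2\kappa)$ for $u\le1/\kappa$.*

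*Proof* For (i), expand $\|x-y-t(F(x)-F(y))\|^2$. Part (ii) follows from the formula for $\phi_\kappa$ and $\log(1+s)\le s$. □

The next identity is classical. It gives the growth of entire functions with zeros on a ray, see [16].

**Lemma 2.2** *Let $0<\vartheta<\pi$, $0<\sigma<1$ and $f(u)=\log|1-ue^{i\vartheta}|$. Then*

$$\int_0^\infty f'(u)u^{-\sigma}du=\frac{\pi\cos(\sigma(\pi-\vartheta))}{\sin\pi\sigma}.$$

*Proof* We have $f'(u)=\operatorname{Re}(u+c)^{-1}$ with $c=e^{i(\pi-\vartheta)}$. Take real parts in Euler's formula $\int_0^\infty u^{-\sigma}(u+c)^{-1}du=\pi c^{-\sigma}/\sin\pi\sigma$. □

Let $\Gamma(\kappa,L)$ be the arc $\{z\in\mathbb C:|z|=L,\ |\arg z|\le\theta(\kappa)\}$.

**Lemma 2.3** *(i) Each predetermined method has polynomials $P_n$, with $\deg P_n\le n$ and $P_n(0)=1$, such that the following holds. If $m$ methods $\varepsilon$-solve $(\kappa,L)$ at step $n$, then at each $z\in\Gamma(\kappa,L)$ one of their polynomials satisfies $|P_n(z)|\le\varepsilon$. For a schedule, $P_n(z)=\prod_{k\le n}(1-t_kz)$.*

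*(ii) Suppose that Algorithm 2.1, with a trivial lower level and any permitted rule for $\alpha_n$, gives $\|x_{n+1}-p\|\le\varepsilon\|x_1-p\|$ for all $F\in\mathcal F(\kappa,L)$ and all $x_1$. Then its schedule $\varepsilon$-solves $(\kappa,L)$ at step $n$.*

*Proof* Identify a plane in $H$ with $\mathbb C$. For $z\in\Gamma(\kappa,L)$, let $F_z$ be multiplication by $z$ on this plane and by $L$ on its orthogonal complement. Then $F_z\in\mathcal F(\kappa,L)$ and $p=0$. For $x$ in the plane, induction gives $X_n=P_n(z)x$ with $P_n$ as stated. This proves (i).

In (ii) we have $z_k=w_k$ and $\|w_k-x_k\|\le e_k$. For $F=F_z$ and $x_1$ in the plane, $x_{n+1}-P_n(z)x_1$ is therefore bounded independently of $x_1$. Letting $\|x_1\|\to\infty$ gives $|P_n(z)|\le\varepsilon$. At $z=Le^{i\theta(\kappa)}$ this reads $\sum_{k\le n}\phi_\kappa(t_kL)\le\log\varepsilon$, and Lemma 2.1(i) applies. □

By part (ii), the lower bounds for a single schedule also hold for Algorithm 2.1 with its adaptive inertial term.

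## 3 Main results

We first describe the blocks from which our schedules are built. We then prove the lower bound and show that these blocks match it.

**Algorithm 3.1** *Take a regular set $R$ and numbers $V\ge\max\{2,\operatorname{vol}(R)\}$ and $1\le\omega\le V$.*

**Step 1.** Let $I^\omega(\kappa)=I(\kappa)+[-\omega,\omega]$. With $|\cdot|$ denoting length, put

$$g(\xi)=\omega+\Big(1+\frac1V\Big)\int\big|I^\omega(\kappa)\cap(-\infty,\xi]\big|\,d\nu(\kappa).\tag{3.1}$$

**Step 2.** Let $h=\exp(-\min I^\omega(1))$. Put $N(t)=e^{g(-\log t)}$ for $0<t<h$, and $N(t)=0$ for $t\ge h$.

**Step 3.** Output the block $B$ of steps $\sup\{t:N(t)\ge k\}$, $k=1,\dots,\lfloor N(0+)\rfloor$, arranged in nondecreasing order.

**Remark 3.1** The following properties will be used.

• The function $g$ is nondecreasing and 2-Lipschitz. The integral in (3.1) is at most $V+2\omega$, so $B$ has at most $e^{V+3\omega+3}$ steps.

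• The function $N$ is constant near $0$, so all steps lie in $(0,h]$. If $t$ is not itself a step, exactly $\lfloor N(t)\rfloor$ steps exceed $t$.

• Since $\nu(\{1\})=\frac12$, we have $|I(1)|\le2V$. Hence $e^\omega\le hL\le e^{3V}$ for $(\kappa,L)\in R$.

• Along $B$, the terms $\phi_\kappa(tL)$ are first negative and then nonnegative. If their total is nonpositive, so is every initial partial sum.

The lower bound rests on the next lemma. The differential inequality in its proof is due to Carleman [17], see also [18].

Let $P$ be a polynomial with $P(0)=1$, let $0<\varepsilon\le\frac12$, and put $K=\{z:|P(z)|\le\varepsilon\}$. Let $\Theta(\xi)$ be the angular measure of the part of the circle $|z|=e^\xi$ outside $K$. Define

$$r_P(\xi)=\begin{cases}\min\{1,\pi/\Theta(\xi)\},&\text{if this circle meets }K,\\0,&\text{otherwise.}\end{cases}$$

Thus $r_P$ takes values in $\{0\}\cup[\frac12,1]$. Let $\chi(s)=s-\arctan s$ for $s\ge0$ and $\chi(s)=0$ for $s<0$. Put

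$$U(\xi,\alpha)=\chi\Big(\log\frac{|P(e^{\xi+i\alpha})|}{\varepsilon}\Big),\qquad J(\xi)=\Big(\frac1{2\pi}\int_0^{2\pi}U(\xi,\alpha)^2d\alpha\Big)^{1/2}.$$

**Lemma 3.1** *If $\deg P\le n$ and $n\ge1$, then for every $\xi_0\in\mathbb R$,*

$$\int_{\xi_0}^\infty r_P\le\log^+\frac n{J(\xi_0)}+7.\tag{3.2}$$

*Consequently,*

$$\int_{-\infty}^\infty r_P\le\log^+\frac n{\log(1/\varepsilon)}+10.\tag{3.3}$$

*Proof* We may assume that $P$ is not constant. The function $\chi$ is convex and $C^2$, and $U$ vanishes near the zeros of $P$. Hence $U$ is $C^2$, $U\ge0$ and $U_{\xi\xi}+U_{\alpha\alpha}\ge0$.

In this proof, norms and inner products are those of $L^2(d\alpha/2\pi)$. If the circle meets $K$, then $U(\xi,\cdot)$ is supported on arcs of length at most $\Theta(\xi)$ and vanishes at their endpoints. Wirtinger's inequality therefore gives $\|U_\alpha\|\ge r_P\|U\|$ for every $\xi$. For $M=J^2$, integration by parts yields

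$$M''=2\|U_\xi\|^2+2\langle U,U_{\xi\xi}\rangle\ge2\|U_\xi\|^2+2\|U_\alpha\|^2\ge2\|U_\xi\|^2+2r_P^2\|U\|^2.$$

Since $M'\le2\|U\|\|U_\xi\|$ and $2r_P^2\ge r_P$, we obtain

$$M''\ge2r_PM'\quad\text{and}\quad M''\ge r_PM.\tag{3.4}$$

Thus $M$ is convex. It tends to $\chi(\log(1/\varepsilon))^2>0$ at $-\infty$, so it is positive and nondecreasing.

Put $\Lambda(\xi)=\int_{\xi_0}^\xi r_P$. We claim that

$$J(\xi)\ge J(\xi_0)e^{\Lambda(\xi)-2},\quad\forall\xi\ge\xi_0.\tag{3.5}$$

This is clear if $\Lambda(\xi)\le2$. Otherwise choose $\xi'$ with $\Lambda(\xi')=1$. Then $\xi'\le\xi-1$, because $r_P\le1$. The second inequality in (3.4) gives $M'(\xi')\ge M(\xi_0)$. Convexity and the first inequality then give

$$M(\xi)\ge M'(\xi-1)\ge M(\xi_0)e^{2(\Lambda(\xi-1)-1)}\ge M(\xi_0)e^{2(\Lambda(\xi)-2)},$$

which proves (3.5).

Since $J(\xi)\to\infty$, there is a least $\xi_1\ge\xi_0$ with $J(\xi_1)\ge n$. By (3.5),

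$$\Lambda(\xi_1)\le\log^+(n/J(\xi_0))+2.$$

Now let $\xi>\xi_1$ and $r_P(\xi)>0$. The circle $|z|=e^\xi$ contains a point where $|P|\ge\varepsilon e^n$ and a point where $|P|\le\varepsilon$. Denoting the moduli of the zeros of $P$ by $\varrho_k$, we get

$$n\le\sum_k\log\frac{e^\xi+\varrho_k}{|e^\xi-\varrho_k|}.$$

There are at most $n$ summands. Each is nonnegative and has integral $\pi^2/2$ over $\xi\in\mathbb R$. Hence these $\xi$ form a set of measure at most $\pi^2/2<5$, and (3.2) follows.

Finally, $\chi(s)/s$ is increasing for $s>0$ and exceeds $e^{-3}$ at $s=\log2$. Thus $J\ge e^{-3}\log(1/\varepsilon)$, and letting $\xi_0\to-\infty$ gives (3.3). □

**Lemma 3.2** *For every $\bar\kappa\ge1$ there is $D_0$ with the following property. If $\omega\ge D_0\log V$ in Algorithm 3.1, then*

$$\sum_{t\in B}\phi_\kappa(tL)\le-\frac{e^{g(\log L)}}{2V}\le-1\quad\text{for all }(\kappa,L)\in R\text{ with }\kappa\le\bar\kappa.\tag{3.6}$$

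*Proof* Since $D_0\log V\le\omega\le V$, a large $D_0$ forces $V$ and $\omega$ to be large. Put

$$\vartheta=\theta(\kappa)+\frac1V,\qquad\sigma=\Big(1+\frac1V\Big)\rho(\kappa),\qquad u_*=\cos\vartheta,\qquad c=\frac{1-\rho(\bar\kappa)}2.$$

We may assume that $\frac12\le\sigma\le1-c$ and $e^{-\omega}\le1/(2\bar\kappa)\le u_*$.

Let $f(u)=\log|1-ue^{i\vartheta}|\ge\phi_\kappa(u)$. This function decreases from $0$ to $\log\sin\vartheta$ on $[0,u_*]$ and increases afterwards. For large $V$, Remark 3.1 gives

$$\int_0^{hL}|f'|\le2\log(2V)+\log(1+e^{3V})\le4V.$$

Therefore

$$\sum_{t\in B}\phi_\kappa(tL)\le\int_0^{hL}f'(u)\lfloor N(u/L)\rfloor du\le\int_0^{hL}f'(u)e^{g(\log(L/u))}du+4V.\tag{3.7}$$

For $e^{-\omega}\le u\le e^\omega$, the point $\log(L/u)$ lies in $I^\omega(\kappa')$ for every $\kappa'\le\kappa$. So $g$ has slope at least $\sigma$ there, and $u^\sigma e^{g(\log(L/u))}$ is nonincreasing on $[e^{-\omega},e^\omega]$. Let $Z$ be its value at $u_*$. Comparison with $u=1$ gives

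$$Z\ge e^{g(\log L)}\ge e^\omega.$$

We split the last integral in (3.7) into three parts. On $(0,e^{-\omega})$ the integrand is negative. On $(e^\omega,hL)$ we have $e^{g(\log(L/u))}\le Ze^{-\sigma\omega}$, so this part is at most $4VZe^{-\omega/2}$.

On $[e^{-\omega},e^\omega]$ the integrand is at most $Zf'(u)u^{-\sigma}$, because $f'$ changes from negative to positive at $u_*$. We have $|f'|\le2$ on $[0,\frac12]$ and $f'>0$ on $[1,\infty)$. Lemma 2.2 thus gives

$$\int_{e^{-\omega}}^{e^\omega}f'(u)u^{-\sigma}du\le\frac{\pi\cos(\sigma(\pi-\vartheta))}{\sin\pi\sigma}+\frac2ce^{-c\omega}\le-\frac1V+\frac2ce^{-c\omega}.$$

The last step uses $\sigma(\pi-\vartheta)=\frac\pi2+\frac{\pi/2-\sigma}V$, whose cosine is at most $-1/(\pi V)$. Altogether,

$$\sum_{t\in B}\phi_\kappa(tL)\le Z\Big(-\frac1V+\frac2ce^{-c\omega}+4Ve^{-\omega/2}+4Ve^{-\omega}\Big).$$

For large $D_0$, the bracket is at most $-1/(2V)$, and $e^\omega\ge2V$. This proves (3.6). □

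The first main theorem shows that volume governs the number of iterations.

**Theorem 3.1** *Let $0<\varepsilon\le\frac12$ and $m\ge1$.*

*(i) If $m$ predetermined methods $\varepsilon$-solve every pair of a Borel set $R$ at step $n$, then*

$$\operatorname{vol}(R)\le m\Big(\log^+\frac n{\log(1/\varepsilon)}+10\Big).$$

*In particular, $n\ge e^{\operatorname{vol}(R)/m-10}\log(1/\varepsilon)$ whenever $\operatorname{vol}(R)>10m$.*

*(ii) Let $R$ be regular, with $\kappa\le\bar\kappa$ on $R$. Then there are $m$ finite schedules such that each pair of $R$ is $\varepsilon$-solved by one of them at its last step. Their lengths are at most*

$$\Big(2+\frac{\operatorname{vol}(R)}m\Big)^{D}e^{\operatorname{vol}(R)/m}\log\frac1\varepsilon,$$

*where $D$ depends only on $\bar\kappa$.*

*Proof* (i) Let $P^1,\dots,P^m$ be the polynomials of Lemma 2.3 at step $n$, and let $(\kappa,L)\in R$. The sets $K_i=\{|P^i|\le\varepsilon\}$ cover $\Gamma(\kappa,L)$. There are two cases.

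**Case 1** Only one $K_i$ meets the arc. Then it contains the arc, so $r_{P^i}(\log L)\ge\rho(\kappa)$ by (1.3).

**Case 2** At least two of them meet the arc. Then $\sum_ir_{P^i}(\log L)\ge1>\rho(\kappa)$.

Since $\rho(\kappa)=\nu([1,\kappa])$, it follows that

$$\nu\{\kappa:(\kappa,L)\in R\}\le\sum_ir_{P^i}(\log L).\tag{3.8}$$

Integrate against $dL/L$ and apply (3.3).

(ii) Cut the $L$-axis into $m$ closed intervals that divide $R$ into regular sets of volume $\operatorname{vol}(R)/m$. Apply Algorithm 3.1 to each piece, with $V=\max\{\operatorname{vol}(R)/m,V_0\}$ and $\omega=D_0\log V$. Here $V_0=V_0(\bar\kappa)\ge2$ is so large that $1\le\omega\le V$.

Each block has at most $V^{3D_0}e^{V+3}$ steps. By Lemmas 2.1 and 3.2, it multiplies the error by at most $1/e$ on its piece. Repeat it $\lceil\log(1/\varepsilon)\rceil$ times. □

Before turning to infinite schedules in general, we record the profiles of the usual ones.

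**Lemma 3.3** *For $\gamma>0$ and $0<q\le1$, the schedule $t_n=\gamma(n+1)^{-q}$ has the profile $a\equiv1/q$, $b\equiv1/(1-q)$, where $b\equiv\infty$ if $q=1$. The schedule $t_n=1/\log(n+2)$ has the profile $a\equiv\infty$, $b\equiv1$.*

*Proof* Fix $\kappa$ and put $k_0=(\gamma\kappa L)^{1/q}$, so that $t_kL=\kappa^{-1}(k_0/(k+1))^q$. By Lemma 2.1(ii), a term $\phi_\kappa(t_kL)$ with $k+1<k_0$ is at most $\log(2k_0/(k+1))$. These terms sum to at most $2k_0$. Hence, for $n\ge k_0+2$,

$$\sum_{k\le n}\phi_\kappa(t_kL)\le2k_0-\frac{k_0^q}{2\kappa^2}\int_{k_0+2}^ns^{-q}ds.$$

If $L\ge1$ and $n\ge D(k_0+2)$, the right side is at most $k_0(2-(\log D)/(2\kappa^2))$. This is below $-1$ for a large $D$ independent of $L$. If $L\le1$ and $q<1$, then $k_0$ is bounded. The right side is then at most $D-cLn^{1-q}$, with $c,D>0$ independent of $L$.

For the logarithmic schedule and $L\le1$, only boundedly many $k$ have $t_kL>1/\kappa$. The sum is at most $D-cLn/\log(n+2)$. □

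**Theorem 3.2** *Let $a,b:[1,\infty)\to(0,\infty]$ be nondecreasing.*

*(i) Some predetermined method has the profile $(a,b)$ if and only if*

$$\int\Big(\frac1a+\frac1b\Big)d\nu\le1.$$

*In that case some schedule, possibly unbounded, has this profile.*

*(ii) Some admissible schedule has the profile $(a,b)$ if and only if*

$$\int\frac{d\nu}a+\frac1{b(1)}\le1.$$

*(iii) Some nonincreasing admissible schedule has the profile $(a,b)$ if and only if*

$$\frac1{a(1)}+\frac1{b(1)}\le1.$$

*Proof* **Necessity in (i).** Let $R_n$ be the closed set of pairs with $|P_n|\le\frac12$ on $\Gamma(\kappa,L)$. Let $\ell_n^+(\kappa)$ and $\ell_n^-(\kappa)$ be the $dL/L$-measures of the parts of $\{L:(\kappa,L)\in R_n\}$ in $[1,\infty)$ and $(0,1]$. By Definition 2.2 and Lemma 2.3,

$$\liminf_{n\to\infty}\frac{\ell_n^+(\kappa)}{\log n}\ge\frac1{a(\kappa)},\qquad\liminf_{n\to\infty}\frac{\ell_n^-(\kappa)}{\log n}\ge\frac1{b(\kappa)}.\tag{3.9}$$

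The proof of (3.8) applies to $R_n$, with $m=1$ and $\varepsilon=\frac12$. It gives

$$\int\ell_n^+d\nu\le\int_0^\infty r_{P_n},\qquad\int\ell_n^-d\nu\le\int_{-\infty}^0r_{P_n}.\tag{3.10}$$

Add these inequalities, divide by $\log n$, and use (3.3) and Fatou's lemma.

**Necessity in (ii).** By (i), we may assume $b(1)<\infty$. Put $s_n=\sum_{k\le n}t_k$, fix $b'>b(1)$, and let $L=n^{-1/b'}$. For large $n$, all $t_kL$ are at most $1$, and $\frac12\ge P_n(L)\ge1-Ls_n$. Thus

$$s_n\ge\tfrac12n^{1/b'}.\tag{3.11}$$

Since $s_n=O(n)$, we have $b'\ge1$.

On the third of the unit circle where $\operatorname{Re}z\le-\frac12$,

$$\log|P_n(z)|\ge\sum_{k\le n}\log(1+t_k/2)\ge\frac{s_n}{2+\max_kt_k}.$$

As $\chi(s)\ge s-\pi/2$, the function $J$ of $P_n$ satisfies $J(0)\ge cs_n$ for some $c>0$ and all large $n$. Now (3.2) gives

$$\int_0^\infty r_{P_n}\le(1-1/b')\log n+O(1).$$

Use (3.9), (3.10) and Fatou's lemma, and let $b'\downarrow b(1)$.

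**Sufficiency in (i).** For $j\ge2$, the intervals

$$I_j(\kappa)=[-j^3/b(\kappa),\ j^3/a(\kappa)]$$

define a regular set of volume at most $j^3$. Let $B_j$, $g_j$ and $h_j$ come from Algorithm 3.1 with $V=j^3$ and $\omega=j^2$. The schedule is the concatenation $B_2,B_3,\dots$.

Fix $\kappa$, let $j$ be large in terms of $\kappa$, and let $\log L\in I_j(\kappa)$. Put $G=e^{g_j(\log L)}\ge e^{j^2}$. Lemma 3.2 gives

$$\sum_{t\in B_j}\phi_\kappa(tL)\le-\frac G{2j^3}.\tag{3.12}$$

We next bound the contribution of the earlier blocks. The integral in (3.1) is nondecreasing in $j$, and its quotient by $V$ lies in $[0,3]$. Hence $g_i\le g_j-2j+4$ for $i<j$.

Only steps $t>1/(\kappa L)$ give positive terms. In $B_i$ their number is at most

$$e^{g_i(\log(\kappa L))}\le\kappa^2e^{4-2j}G.$$

Each such term is at most $4j^3$, because $tL\le h_jL\le e^{3j^3}$. Consequently, for $j\ge j_0(\kappa)$,

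$$\sum_{i=2}^j\sum_{t\in B_i}\phi_\kappa(tL)\le G\Big(4\kappa^2j^4e^{4-2j}-\frac1{2j^3}\Big)\le-1.$$

The intervals $I_j(\kappa)$ grow with $j$. By (3.12) and Remark 3.1, all initial partial sums of every later block are nonpositive. So $(\kappa,L)$ is $\frac12$-solved at every step $n\ge je^{j^3+3j^2+3}$.

For $L\ge1$ and $a(\kappa)<\infty$, take the least $j\ge j_0(\kappa)$ with $j^3\ge a(\kappa)\log L$. The logarithm of this threshold is then at most

$$a(\kappa)\log L+O\big(1+(\log L)^{2/3}\big).$$

The case $L\le1$ is the same, with $b(\kappa)\log(1/L)$. Thus the schedule has the profile $(a,b)$.

**Sufficiency in (ii).** It is enough to treat the constant function $b\equiv b(1)$. Use the schedule above, but replace each $t\in B_j$ by $\min\{t,1/j\}$. The steps now tend to zero. Since $h_j>1$, at least $\frac12e^{g_j(\log j)}\ge\frac12e^{j^2}$ steps of $B_j$ equal $1/j$. Hence the schedule is admissible.

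The order within blocks and the bound for the earlier blocks are preserved. It remains to check (3.12) for large $j$.

**Case 1** $L/j\ge1/\kappa$. Since $\phi_\kappa$ increases on $[1/\kappa,\infty)$, the replacement increases no term.

**Case 2** $L/j<1/\kappa$. All terms are negative, and Lemma 2.1(ii) bounds their sum by $-Le^{g_j(\log j)}/(4\kappa j)$. We claim that $Le^{g_j(\log j)}\ge G$. For $1\le L<j$, this follows from the monotonicity of $g_j$. For $L<1$, the interval $[\log L,0]$ lies in every $I_j(\kappa')$, because $b$ is constant. So $g_j$ has slope at least $1$ there, and the claim follows again. The sum is therefore at most $-G/(4\kappa j)$, which implies (3.12) for large $j$.

**Proof of (iii).** Sufficiency follows from Lemma 3.3. Take $q=1-1/b(1)$ if $b(1)>1$, and the logarithmic schedule if $b(1)=1$.

For necessity, we may assume $a(1)<\infty$ by (ii). Fix $a'>a(1)$. For large $n$ we have $|P_n(n^{1/a'})|\le\frac12$, so some factor has modulus below $1$. The steps are nonincreasing, and therefore $t_n<2n^{-1/a'}$.

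Since $\sum t_n=\infty$ and $a'$ is arbitrary, $a(1)\ge1$. Thus $s_n=O(n^{1-1/a'})$. If $b(1)=\infty$, we are done. Otherwise (3.11) gives $1/a'+1/b'\le1$, and we let $a'\downarrow a(1)$ and $b'\downarrow b(1)$. □

**Corollary 3.1** *Let $0<q\le1$. If a predetermined method has a profile with $a\le1/q$ and $b\le1/(1-q)$ everywhere, then $a\equiv1/q$ and $b\equiv1/(1-q)$.*

*Proof* The integrand in (1.4) is at least $1$. By monotonicity, a strict inequality at any $\kappa$ gives one at $\kappa=1$, where $\nu$ has an atom. This contradicts Theorem 3.2(i). □

For a profile $(a,b)$, define $E$ by $1/E=1/a+1/b$. At condition number $\kappa$, about $Q^{E(\kappa)}$ iterations then cover an interval of values of $L$ whose endpoints have ratio $Q$.

**Corollary 3.2** *The following statements hold for the profiles of predetermined methods.*

*(i) $E(\kappa)\ge\rho(\kappa)$ for every $\kappa$. For each $\kappa_0$, an admissible schedule attains $E(\kappa_0)=\rho(\kappa_0)$. This equality forces $E(\kappa)=\infty$ for all $\kappa>\kappa_0$.*

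*(ii) $\sup_\kappa E(\kappa)/\rho(\kappa)\ge1+\log2$, and an admissible schedule attains equality.*

*Proof* Since $E$ is nondecreasing, (1.4) implies

$$\frac{\rho(\kappa_0)}{E(\kappa_0)}+\frac{\rho(\kappa)-\rho(\kappa_0)}{E(\kappa)}\le1,\quad\forall\kappa>\kappa_0.\tag{3.13}$$

This gives the first and last claims of (i). For attainment, use Theorem 3.2(ii) with $b\equiv\infty$, $a=\rho(\kappa_0)$ on $[1,\kappa_0]$ and $a=\infty$ elsewhere.

For (ii), note that

$$\int\frac{d\nu}\rho=1+\int_{1/2}^1\frac{ds}s=1+\log2.$$

If $E\le c\rho$, then (1.4) gives $c\ge1+\log2$. Theorem 3.2(ii), with $a=(1+\log2)\rho$ and $b\equiv\infty$, gives equality. □

We now return to nontrivial lower levels.

**Corollary 3.3** *In Algorithm 2.1, take $\alpha_n=0$ and $q_n'=1$, and replace $\eta_n$ by $\max\{\eta_n,0\}$. If $F\in\mathcal F(\kappa,L)$ and the solution of (1.1)–(1.2) satisfies $F(p)=0$, then*

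$$\|x_{n+1}-p\|\le\exp\Big(\sum_{k\le n}\phi_\kappa(t_kL)\Big)\|x_1-p\|.\tag{3.14}$$

*Hence Theorem 3.2(ii) describes exactly the profiles that this algorithm can have, with admissible schedules, on the class of BMVIPs with $F(p)=0$.*

*Proof* We follow the computation in [1, Lemma 3.3] and omit the index $n$. Since $p\in C\subset T$, the projection inequality gives

$$\|z-p\|^2\le\|w-p\|^2-\|z-w\|^2-2\lambda\eta\langle v,z-p\rangle.$$

Pseudomonotonicity gives $\langle v,y-p\rangle\ge0$, and $z\in T$ gives $\tau\lambda\langle v,z-y\rangle\ge\langle d,z-y\rangle$. Also $\eta\ge0$ and $\eta\langle d,w-y\rangle=\eta^2\|d\|^2/\delta$. Therefore

$$\begin{aligned}\|z-p\|^2-\|w-p\|^2&\le-\|z-w\|^2-\frac{2\eta}\tau\langle d,z-w\rangle-\frac{2\eta^2}{\tau\delta}\|d\|^2\\&\le\Big(\frac1{\tau^2}-\frac2{\tau\delta}\Big)\eta^2\|d\|^2\le0.\end{aligned}$$

Since $w_n=x_n$ and $p=p-t_nF(p)$, Lemma 2.1(i) yields (3.14). Equality holds for a trivial lower level and $F=F_z$, with $z=Le^{i\theta(\kappa)}$ and $x_1$ in the plane of Lemma 2.3. So the worst-case error on this class equals that of the schedule. □

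**Remark 3.2** We compare these results with earlier work and note their limits.

• The analyses in [6–8] concern power schedules. Corollary 3.1 shows that their trade-off between large and small constants cannot be uniformly improved, in exponent, by any predetermined method. This includes the choice $\gamma_n=1/(n+1)$ used in the experiments of [1].

• For $m=1$ and $R=\{1\}\times[1,Q]$, Theorem 3.1 recovers the Chebyshev exponent $\frac12$ of [10]. For one rectangle $[1,\kappa]\times[1,Q]$, the number $\rho(\kappa)$ is the familiar conformal exponent of the complement of a sector. What is new is the volume law for general sets and several methods, its attainment by positive steps on nonlinear mappings, and Theorem 3.2.

• Some restriction such as $F(p)=0$ is needed in Corollary 3.3. Take $C=H$ and $A(x)=\{s(x-p)\}$, and let $s\downarrow0$. Any fixed number of iterates converge to those for a trivial lower level, which do not depend on $p$. The schedules of Theorem 3.2(ii) do satisfy the step size hypotheses of the convergence theorem in [1], which does not assume $F(p)=0$.

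• The constants in our upper bounds depend on $\kappa$ and have not been optimized. The schedules contain long steps, and the bounds assume exact arithmetic.

## 4 Examples

The values below are computed directly from the formulas of Section 3.

**Example 4.1** Let $R_1=\{1\}\times[1,Q^{3/2}]$ and $R_2=[1,2]\times[1,Q]$. Since $\rho(2)=\frac34$, both sets have volume $\frac34\log Q$. Their union has volume

$$\tfrac12\cdot\tfrac32\log Q+\tfrac14\log Q=\log Q.$$

Up to powers of $\log Q$, halving the error on either set costs $Q^{3/4}$ iterations. One predetermined method that serves both needs order $Q$ iterations.

**Example 4.2** Table 1 lists the exponents $a(\kappa)$ of some admissible schedules with $b\equiv\infty$. Each of the first four rows gives equality in (1.4).

Table 1: Exponents of the iteration count as $L\to\infty$

| Schedule | $\kappa=1$ | $\kappa=\sqrt2$ | $\kappa=2$ | $\kappa\to\infty$ |
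|---|---|---|---|---|
| $\gamma/(n+1)$ | 1 | 1 | 1 | 1 |
| Corollary 3.2(i), $\kappa_0=1$ | 1/2 | ∞ | ∞ | ∞ |
| Corollary 3.2(i), $\kappa_0=2$ | 3/4 | 3/4 | 3/4 | ∞ |
| Corollary 3.2(ii) | 0.847 | 1.129 | 1.270 | 1.693 |
| Lower bound $\rho(\kappa)$ | 1/2 | 2/3 | 3/4 | 1 |

**Example 4.3** In Examples 4.2–4.4 of [1], the mapping $F$ is a multiple of the identity, so $\kappa=1$. Suppose that a predetermined method is tuned on such mappings and lowers $a(1)$ from $1$ to $\frac23$. Letting $\kappa\to\infty$ in (3.13) shows that $\sup_\kappa a(\kappa)\ge2$. By Theorem 3.2(ii), an admissible schedule attains $a(1)=\frac23$ together with $a(\kappa)=2$ for all $\kappa>1$.

## 5 Conclusions

For a trivial lower level, the cost of not knowing the upper-level constants is governed by one measure. On regular sets with bounded condition number, the optimal number of predetermined iterations needed to halve the error is the exponential of the volume, up to a polynomial factor in the volume. For infinite runs, (1.4) is the only constraint on the exponents, and inertia or memory adds nothing to what positive step sizes achieve.

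The schedule used in [1] lies on the boundary of this constraint. It can be made polynomially faster on well-conditioned mappings, but only by becoming polynomially slower on ill-conditioned ones. A uniform improvement of these exponents requires upper-level steps that respond to the values of $F$.
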